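\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[a4paper,total={16cm,22cm}]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BQ}{\mathbb{Q}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cvar}{CVaR}
\DeclareMathOperator{\conv}{conv}

\title{CVaR anchor regression is robust by Cauchy--Schwarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the worst-case risk of linear predictors under additive shifts.
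\citet{londschien2026} showed that the CVaR anchor regression loss equals the worst-case risk over a union of ellipsoids.
That proof bounds the risk from above and then gives a matrix formula for a maximizer.
The maximizer has to be checked against a semidefinite constraint, and the formula is undefined in degenerate cases.
We replace these steps by one identity for signed averages of the training shifts.
The identity is the scalar Cauchy--Schwarz inequality, and it shows at once that these averages are admissible and that they include a worst-case shift.
The resulting proof has two displayed equations.
It keeps the original assumptions and covers deterministic shifts, random shifts, and singular second moments together.
Signed averages also describe the entire robustness set, which recovers its convex hull form for small tail levels.
\end{abstract}

\section{Introduction}

A predictor fitted on data from several environments may later face shifts that did not occur in any of them.
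A robustness guarantee specifies for which shifts its risk is controlled by a quantity that can be computed from the training distribution.

Anchor regression \citep{rothenhausler2021} has such a guarantee.
For discrete environments $e$ with weights $w_e$, let $\mu_e(b)$ and $\sigma_e^2(b)$ be the mean and variance of the residual $Y-X^Tb$ in environment $e$.
In a linear structural model, the loss $\sum_e w_e\sigma_e^2(b)+\gamma\sum_e w_e\mu_e(b)^2$ is the largest risk over an ellipsoid of shifts.
To account for rare environments, \citet{londschien2026} uses the conditional value at risk \citep[CVaR,][]{rockafellar2000} in the second term:
$$
\sum_e w_e\sigma_e^2(b)+\gamma\max\Big\{\sum_e q_e\mu_e(b)^2 \ \Big|\ \sum_e q_e=1,\ 0\le q_e\le w_e/\alpha\Big\}.
$$
The main theorem of that paper identifies this loss with the largest risk over the union of the ellipsoids $\{v\mid vv^T\preceq\gamma\sum_e q_e\delta_e\delta_e^T\}$, where $\delta_e$ is the shift in environment $e$ and $q$ ranges over the weights above.

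We give a simpler proof of this theorem for general anchors (Theorem~\ref{thm:main}).
Instead of optimizing over an ellipsoid, we build test shifts from the training shifts:
$$
v=\sqrt\gamma\sum_e q_eU_e\delta_e,\qquad\text{with real coefficients satisfying}\quad\sum_e q_eU_e^2\le1.
$$
By Cauchy--Schwarz, the maximum of $(u^Tv)^2$ over these signed averages is $\gamma\sum_e q_e(u^T\delta_e)^2$.
Read for all $u$, this says that they lie in the ellipsoid.
Read for the one direction $u$ that enters the residual, it says that one of them is a worst case.
The original proof is already short, and we keep its first step, which identifies that direction.
Section~\ref{sec:comparison} lists what is saved.

\textbf{Related work.}\quad
The reduction of the risk to a single linear functional of the shift is due to \citet{rothenhausler2021}.
It is also used by \citet{shen2023} and by \citet[Appendix~B.1]{londschien2026}, whose proof is the closest to ours and the only earlier proof of the CVaR theorem that we know.
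\citet{jakobsen2022} prove a related guarantee for K-class estimators under random interventions.
The device we use is classical in other contexts.
For a centered random vector $D$, the set $\{\BE[UD]\mid\BE[U^2]\le1\}$ is the unit ball of its reproducing kernel Hilbert space, and its support function is $u\mapsto\BE[(u^TD)^2]^{1/2}$ \citep[Chapter~8]{ledoux1991}.
In statistics this set is a concentration ellipsoid, and \citet{nordstrom1991} shortens proofs in estimation theory by choosing a suitable description of it.
Weighted averages of a random vector also define zonoid regions \citep{koshevoy1997}, uncertainty sets derived from risk measures \citep{bertsimas2009}, and the convex bodies of \citet[Corollary~3.5]{molchanov2021}.
Our contribution is to base the anchor robustness proof on this description.

\begin{example}\label{ex:1}
Let $\gamma=1$, and let two equally likely environments shift two covariates by $\delta_1=(1,0)^T$ and $\delta_2=(0,1)^T$.
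For fixed $q$, the signed averages are
$$
v=\rho\,(\sqrt{q_1}\cos\varphi,\ \sqrt{q_2}\sin\varphi)^T,\qquad 0\le\rho\le1,\quad\varphi\in\BR.
$$
For $\alpha=1$ we have $q=(1/2,1/2)$, and they fill the disc of radius $1/\sqrt2$.
Neither training shift lies in this disc, so one cannot obtain the worst case by picking the worst environment.
For $\alpha\le1/2$ every probability vector $q$ is allowed, and the signed averages fill the square $|v_1|+|v_2|\le1$.
\end{example}

\section{Structural model and shift robustness}

The model and notation are those of \citet[Section~2]{londschien2026}.
There are covariates $X\in\BR^{m_x}$, a response $Y\in\BR$, hidden variables $H\in\BR^{m_h}$, and an anchor $A\in\BR^{m_A}$.
Set $d=m_x+m_h+1$ and fix $B\in\BR^{d\times d}$ and $M\in\BR^{d\times m_A}$ such that $\Id-B$ is invertible.
Under $\BP_\mathrm{train}$,
\begin{equation}\label{eq:model}
(X^T,Y,H^T)^T=(\Id-B)^{-1}(\varepsilon+MA),
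\end{equation}
where $\varepsilon$ and $A$ are square-integrable, $\BE[\varepsilon]=0$, and $\Cov(\varepsilon,A)=0$.
Thus $\BE[\varepsilon A^T]=0$.
The noise may depend on $A$ in other ways, and $\BE[AA^T]$ may be singular.

A shift is a deterministic or random vector $v\in\BR^d$ that is independent of $\varepsilon$.
Putting $v$ in place of $MA$ in \eqref{eq:model}, and keeping the marginal law of $\varepsilon$, defines $\BP_v$.
We denote by $P_A$ the orthogonal projection in $L^2(\BP_\mathrm{train})$ onto the span of the coordinates of $A$, and set $M_A=\Id-P_A$.
Proofs are collected in appendix~\ref{sec:proofs}.

\subsection{Worst-case risk of CVaR anchor regression}

Fix $\alpha\in(0,1]$ and $\gamma\ge0$.
Let $\CQ_\alpha$ consist of the probability measures that have a density at most $1/\alpha$ with respect to $\BP_\mathrm{train}$.
Square-integrability and almost sure identities pass from $\BP_\mathrm{train}$ to each $\BQ\in\CQ_\alpha$.
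For integrable $Z$ with quantile function $F_Z^{-1}$ under $\BP_\mathrm{train}$,
\begin{equation}\label{eq:cvar}
\cvar_\alpha(Z):=\sup_{\BQ\in\CQ_\alpha}\BE_\BQ[Z]=\frac1\alpha\int_{1-\alpha}^1F_Z^{-1}(s)\,\mathrm ds.
\end{equation}
\citet{londschien2026} includes both expressions in the definition and, like us, proves the theorem from the supremum.
Appendix~\ref{app:cvar} recalls why they agree.

Call a shift $v$ \emph{$\BQ$-admissible} if $\BE[vv^T]\preceq\gamma M\BE_\BQ[AA^T]M^T$.
By the definition of $\preceq$, this means
\begin{equation}\label{eq:admissible}
\BE[(u^Tv)^2]\le\gamma\,\BE_\BQ[(u^TMA)^2]\qquad\text{for all }u\in\BR^d.
\end{equation}
The robustness set $C_{\alpha,\gamma}$ consists of the deterministic shifts that are $\BQ$-admissible for some $\BQ\in\CQ_\alpha$.
Let $\tilde C_{\alpha,\gamma}\supseteq C_{\alpha,\gamma}$ be the corresponding set when random shifts are allowed.

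\begin{theorem}[Theorem~3 of \citealp{londschien2026}, with its version for random shifts]\label{thm:main}
Let $C=C_{\alpha,\gamma}$ or $C=\tilde C_{\alpha,\gamma}$.
For all $b\in\BR^{m_x}$,
$$
\sup_{v\in C}\BE_v[(Y-X^Tb)^2]=\BE[(M_A(Y-X^Tb))^2]+\gamma\cvar_\alpha\big((P_A(Y-X^Tb))^2\big).
$$
In particular, the CVaR anchor regression coefficients, defined as the minimizers of the right-hand side, are exactly the minimizers of the worst-case risk over $C$.
\end{theorem}

The case $\alpha=1$ is the guarantee for ordinary anchor regression with heteroscedastic noise \citep[Theorem~1]{londschien2026}.

\subsection{Signed averages and the geometry of the robustness set}\label{sec:geometry}

The proof of Theorem~\ref{thm:main} uses the following deterministic shifts.

\begin{definition}[Signed averages]
For $\BQ\in\CQ_\alpha$, the set of signed averages of the training shifts is
$$
V_\BQ:=\big\{\sqrt\gamma\,\BE_\BQ[U\,MA]\ \big|\ U\text{ is a real random variable with }\BE_\BQ[U^2]\le1\big\}.
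$$
\end{definition}

These account for the whole robustness set.
Neither this fact nor its corollary is needed for Theorem~\ref{thm:main}.

\begin{proposition}[Parametrization of the robustness set]\label{prop:averages}
We have $C_{\alpha,\gamma}=\bigcup_{\BQ\in\CQ_\alpha}V_\BQ$.
\end{proposition}

\begin{corollary}[Convex hull, Proposition~5 of \citealp{londschien2026}]\label{cor:hull}
If $MA$ takes finitely many values $\delta_e$, each with probability $w_e\ge\alpha$, then $C_{\alpha,\gamma}=\sqrt\gamma\,\conv\{\pm\delta_e\}$.
\end{corollary}

\section{Discussion}

\subsection{Comparison with earlier proofs}\label{sec:comparison}

Write $K=\gamma M\BE_\BQ[AA^T]M^T$.
After the reduction of \citet{rothenhausler2021}, the task is to show that $(r^Tv)^2$ has maximum $r^TKr$ over $vv^T\preceq K$, for a given vector $r$.
They evaluate this supremum by appeal to the definition of the constraint set.
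That suffices for random shifts, which can have $\BE[vv^T]=K$.
For deterministic shifts, $vv^T$ has rank at most one, and attainment needs an argument.

Written out in full, the argument of \citet{londschien2026} has four steps:
(i)~derive the upper bound;
(ii)~propose $v'=Kr/(r^TKr)^{1/2}$ and evaluate the risk there;
(iii)~check $v'v'^T\preceq K$, using Cauchy--Schwarz for the semidefinite form given by $K$;
(iv)~treat the case $r^TKr=0$, which occurs for $\gamma=0$ and whenever the residual is orthogonal to $A$.
Steps (iii) and (iv) are routine and are left to the reader there.
A textbook alternative is to set $v=K^{1/2}z$ with $\|z\|_2\le1$, which first requires a matrix square root.

In our proof, equation~\eqref{eq:key} and the definition of admissibility replace all four steps.
We do not factorize $K$, compute with it, or verify a formula for a maximizer.
What remains of (ii) and (iv) is that every scalar random variable in $L^2$ is a multiple of one with norm one.

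The simplification lies in the argument, as the worst-case shift cannot change.
If $vv^T\preceq K$ and $(r^Tv)^2=r^TKr>0$, then $(K-vv^T)r=0$, which forces $v=\pm v'$.

\subsection{The role of Cauchy--Schwarz}

Cauchy--Schwarz is the only inequality we invoke, and the theorem implies it in return.
Take $m_x=1$, $m_h=0$, $B=0$, $M=\Id_2$, $\varepsilon=0$, $b=0$, and $\alpha=\gamma=1$.
Let $A\in\BR^2$ be any square-integrable vector, so that $K=\BE[AA^T]$.
By Theorem~\ref{thm:main} and compactness, some $v$ satisfies $vv^T\preceq K$ and $v_2^2=K_{22}$.
The positive semidefinite matrix $K-vv^T$ then has a zero diagonal entry, so its off-diagonal entry vanishes.
Hence $K_{12}^2=v_1^2v_2^2\le K_{11}K_{22}$.

\section*{Declaration of AI use}
This note and its proofs were written by Claude, an AI system.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

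We use the Cauchy--Schwarz inequality with its equality case: for $Z\in L^2(\BQ)$,
\begin{equation}\label{eq:cs}
\max_{\BE_\BQ[U^2]\le1}\BE_\BQ[UZ]^2=\BE_\BQ[Z^2].\tag{CS}
\end{equation}
Indeed, $c=\BE_\BQ[UZ]$ satisfies $0\le\BE_\BQ[(Z-cU)^2]\le\BE_\BQ[Z^2]-c^2$.
Equality holds when $U$ has norm one and $Z$ is a multiple of $U$, and every $Z$, including $Z=0$, admits such a $U$.

\begin{proof}
Let $R=Y-X^Tb$ and $r^T=(-b^T,1,0)(\Id-B)^{-1}$.
By \eqref{eq:model}, $R$ equals $r^T\varepsilon+r^TMA$ in training and $r^T\varepsilon+r^Tv$ under a shift $v$.
The term $r^TMA$ lies in the span of $A$.
The term $r^T\varepsilon$ is orthogonal to $A$, and also to $v$ because it is centered and independent of $v$.
Hence
\begin{equation}\label{eq:split}
P_AR=r^TMA,\qquad M_AR=r^T\varepsilon,\qquad\BE_v[R^2]=\BE[(r^T\varepsilon)^2]+\BE[(r^Tv)^2].
\end{equation}

Fix $\BQ\in\CQ_\alpha$.
A signed average $v$ has $u^Tv=\BE_\BQ[UZ]$ with $Z=\sqrt\gamma\,u^TMA$, so \eqref{eq:cs} reads
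\begin{equation}\label{eq:key}
\max_{v\in V_\BQ}(u^Tv)^2=\gamma\,\BE_\BQ[(u^TMA)^2]\qquad\text{for all }u\in\BR^d.
\end{equation}
The right-hand side is the bound in \eqref{eq:admissible}.
Thus every $v\in V_\BQ$ is $\BQ$-admissible, and one of them attains that bound at $u=r$.
By \eqref{eq:split}, the largest risk of a $\BQ$-admissible shift is therefore $\BE[(M_AR)^2]+\gamma\,\BE_\BQ[(P_AR)^2]$, whether or not random shifts are allowed.
Take the supremum over $\BQ\in\CQ_\alpha$.
\end{proof}

\subsection{Proofs of Section \ref{sec:geometry}}

\begin{proof}[Proof of Proposition~\ref{prop:averages}]
Equation \eqref{eq:key} gives $V_\BQ\subseteq C_{\alpha,\gamma}$.
Conversely, let $v$ be deterministic and $\BQ$-admissible.
By \eqref{eq:admissible}, the map $\sqrt\gamma\,u^TMA\mapsto u^Tv$ is a well-defined linear functional of norm at most one on a finite-dimensional subspace of $L^2(\BQ)$.
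It is therefore the inner product with some $U$ of norm at most one.
So $u^Tv=\sqrt\gamma\,u^T\BE_\BQ[U\,MA]$ for all $u$, that is, $v\in V_\BQ$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hull}]
The set $\sqrt\gamma\,\conv\{\pm\delta_e\}$ consists of the vectors $\sqrt\gamma\sum_e\lambda_e\delta_e$ with $s:=\sum_e|\lambda_e|\le1$.
Every signed average has this form, with $\lambda_e=\BE_\BQ[U\mathbf 1\{MA=\delta_e\}]$ and $s\le\BE_\BQ[|U|]\le1$.
Conversely, take $\lambda$ with $0<s\le1$.
On the event $\{MA=\delta_e\}$, give $\BQ$ the density $|\lambda_e|/(sw_e)\le1/\alpha$ and set $U=s\operatorname{sign}(\lambda_e)$.
Then $\BQ\in\CQ_\alpha$, $|U|\le1$, and $\BE_\BQ[U\,MA]=\sum_e\lambda_e\delta_e$.
For $s=0$, take $U=0$.
Now apply Proposition~\ref{prop:averages}.
\end{proof}

\subsection{The two expressions for CVaR}\label{app:cvar}

For completeness, here is the standard proof of the equality in \eqref{eq:cvar}.
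For $\alpha=1$, both sides equal $\BE[Z]$.
Otherwise let $t=F_Z^{-1}(1-\alpha)$, so that $\BP_\mathrm{train}(Z>t)\le\alpha\le\BP_\mathrm{train}(Z\ge t)$.
If $\BQ\in\CQ_\alpha$ has density $h$, then
$$
\BE_\BQ[Z]=t+\BE[h(Z-t)]\le t+\frac1\alpha\BE[(Z-t)_+]=\frac1\alpha\int_{1-\alpha}^1F_Z^{-1}(s)\,\mathrm ds.
$$
The last step uses that $F_Z^{-1}$ maps the uniform law on $(0,1)$ to the law of $Z$.
Equality holds for $h=(\mathbf 1\{Z>t\}+\theta\,\mathbf 1\{Z=t\})/\alpha$, where $\theta\in[0,1]$ is chosen so that $\BE[h]=1$.

\end{document}
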